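# Stable Randomized Selection of Approximate Solutions in Nonsmooth Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

We ask how stably an approximate strong Karush-Kuhn-Tucker point can be chosen when the data of a multiobjective program are known only up to a uniform error $\eta$. The programs are feasible, are posed on a cube, and have 1-Lipschitz objectives and locally Lipschitz constraints. Neither convexity nor a constraint qualification is assumed, and subdifferentials are limiting ones. No deterministic choice is continuous. For a concave modulus $\omega$ and at least two variables, we prove that a randomized choice can move by only $O(\omega(\eta))$, with a prescribed probability in $(0,1)$, if and only if $\int_0^1 t\,\omega(t)^{-2}\,dt<\infty$. Thus the rate $\eta\log^a(1/\eta)$ is attainable exactly when $a>1/2$. For three or more objectives, the same test governs the choice of exact weakly or properly efficient points of compact outcome sets in a cube. The positive results follow from a randomized form of Ekeland's principle for continuous functions on a cube.

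**Keywords:** Multiobjective programming, approximate KKT conditions, stability, variational principles, proper efficiency, randomized selection.

**2020 Mathematics Subject Classification:** 90C29, 90C31, 90C46, 49J52, 49J53.

## 1. Introduction

Sequential optimality conditions describe what a numerical method can deliver when no constraint qualification is available. The approximate Karush-Kuhn-Tucker (KKT for short) condition was studied by Andreani et al. [1] and was carried over to several objectives by Giorgi et al. [13]. Feng and Li [10] introduced the *approximate strong KKT* (ASKKT for short) condition, in which every objective has a multiplier of at least one. Golestani [14] extended it to locally Lipschitz data and showed that it is necessary for local efficiency. Following Andreani et al. [2], these last two papers use cone-continuity assumptions to pass to exact multipliers.

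Such results concern one problem with exact data. In practice the data are approximate too, and one wants nearby problems to receive nearby answers. For exact KKT points, Lipschitz stability requires regularity and second-order conditions; see Robinson [18] and the recent work of Benko and Rockafellar [5]. Approximate strong KKT points exist without such conditions. It is therefore natural to ask how much stability they have without them.

The closest results known to us use convexity. Attouch and Wets [4] proved Lipschitz stability of sets of approximate minimizers of convex functions, but these points need not have small subgradients. Georgiev [12] and Deville and Procházka [8] obtained continuously parametrized versions of the Borwein-Preiss principle [6] for convex families. Areces et al. [3] use random linear perturbations to find stationary points of stochastic convex problems. Without convexity, a deterministic choice must sometimes jump between wells. Kumabe and Yoshida [15] overcome a similar obstacle in graph problems by running a randomized rule on different inputs with the same seed, and we adopt this idea.

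In this paper, we determine the attainable rates for feasible problems on a cube with 1-Lipschitz objectives and locally Lipschitz constraints. Fix a tolerance $\varepsilon\in(0,1)$, a risk $\gamma\in(0,1)$ and a concave modulus $\omega$. Suppose that

$$\int_0^1\frac{t}{\omega(t)^2}\,dt<\infty. \tag{D}$$

We construct a randomized rule that always returns a strong KKT point up to the tolerance $\varepsilon$. For each problem and each $\eta>0$, with probability at least $1-\gamma$, no perturbation of size $\eta$ within the class moves the answer by more than $C\omega(\eta)$. The rule does not depend on $\eta$. The constant $C$ is polynomial in the dimensions, $1/\varepsilon$ and $1/\gamma$.

With at least two variables, (D) is also necessary, even if the perturbation is fixed in advance and $1-\gamma$ is arbitrarily small. With at least three objectives, (D) likewise characterizes the rates at which exact weakly or properly efficient points can be chosen from compact subsets of a cube. Our rules use global minimization, and we make no claim about their computational cost.

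Section 2 contains the definitions. Section 3 proves the variational principle (Theorem 3.3) and the sufficiency of (D). Section 4 proves necessity and gives the two characterizations (Theorems 4.3 and 4.4).

## 2. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm of a function, $a_+:=\max\{a,0\}$, $\mathbf 1:=(1,\dots,1)$ and $Q:=[0,1]^\ell$. The relations $\leqq$ and $<$ between vectors are componentwise. The limiting subdifferential and normal cone are denoted by $\partial\varphi(x)$ and $N(x;D)$. For locally Lipschitz $\varphi$, the set $\partial\varphi(x)$ consists of the limits of Fréchet subgradients at points tending to $x$. We use two standard rules [19, Chapters 8 and 10].

**Proposition 2.1.** *Let all functions below be locally Lipschitz.*

(1) *If $x$ minimizes $\varphi_1+\dots+\varphi_k$ over a closed set $D$, then $0\in\sum_i\partial\varphi_i(x)+N(x;D)$.*

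(2) *For $\chi:\mathbb R\to\mathbb R$, we have $\partial(\chi\circ\varphi)(x)\subset\bigcup\{\partial(t\varphi)(x):t\in\partial\chi(\varphi(x))\}$.*

For a continuous function $\varphi$ on a closed set $D$, define

$$Z_\eta(\varphi):=\{x\in D:\varphi(x)\le\inf\varphi+\eta\},$$

$$E_\varepsilon(\varphi):=\{x\in D:\varphi(x)\le\varphi(y)+\varepsilon\|y-x\|\ \text{ for all }y\in D\}.$$

The closed set $E_\varepsilon(\varphi)$ consists of the points that appear in Ekeland's principle [9]. By the triangle inequality, for every $x\in D$,

$$\operatorname{argmin}_D\big(\varphi+\varepsilon\|\cdot-x\|\big)\subset E_\varepsilon(\varphi). \tag{1}$$

Fix $\ell,m\ge1$ and $n,p\ge0$, and consider

$$\text{(MOP)}\qquad \min\ f(x)=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g(x)\leqq0,\quad h(x)=0,\quad x\in Q.$$

Here $f$, $g=(g_1,\dots,g_n)$ and $h=(h_1,\dots,h_p)$ are locally Lipschitz on $\mathbb R^\ell$. The objectives are scaled to be 1-Lipschitz on $Q$. The feasible set is denoted by $S$.

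To reach different parts of the efficient set, we add a *target* $\tau\in\mathbb R^m$ such that $f(z)\leqq\tau$ for some $z\in S$. Let $\mathcal P$ be the set of all such $P=(f,g,h,\tau)$. The distance $d(P,P')$ is the largest of the numbers $|\tau_i-\tau_i'|$ and the uniform distances on $Q$ between corresponding scalar functions. Subgradients of nearby problems need not be close.

**Definition 2.2.** A point $x\in Q$ is an *$\varepsilon$-SKKT point* of $P$ if

(i) $f_i(x)\le\tau_i+\varepsilon$, $g_j(x)\le\varepsilon$ and $|h_k(x)|\le\varepsilon$ for all $i,j,k$;

(ii) there are $\lambda_i\ge1$, $\mu_j\ge0$ and $\nu_k\ge0$, with $\mu_j=0$ whenever $g_j(x)<0$, such that

$$\sum_{i=1}^m\lambda_i\partial f_i(x)+\sum_{j=1}^n\mu_j\partial g_j(x)+\sum_{k=1}^p\nu_k\big[\partial h_k(x)\cup\partial(-h_k)(x)\big]+N(x;Q)$$

contains a vector of norm at most $\varepsilon$.

**Remark 2.3.** Suppose that $\varepsilon_k\to0$ and that $\varepsilon_k$-SKKT points converge to an interior point $\bar x$ of $Q$. Then they form an ASKKT sequence in the sense of [14, Definition 3.1]. If $\tau$ is the value of an efficient solution, then $\bar x$ is efficient and $f(\bar x)=\tau$.

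**Definition 2.4.** A point $y$ of a set $Y\subset\mathbb R^m$ is *weakly efficient* if no $z\in Y$ satisfies $z<y$. It is *properly efficient* [11] if there is $M>0$ with the following property: whenever $z\in Y$ and $z_i<y_i$, some index $j$ satisfies $y_i-z_i\le M(z_j-y_j)$.

The next example explains why we randomize.

**Example 2.5.** Let $a\ne b$ be interior points of $Q$ and let $\varepsilon<1$. For $|t|\le\|a-b\|$, put

$$f_1(x)=\min\{\|x-a\|+t,\ \|x-b\|-t\}.$$

Let all other functions vanish, and fix a large target. The only possible $\varepsilon$-SKKT points are $a$ and $b$. At one end of the parameter interval only $a$ qualifies, and at the other only $b$. Hence no choice is continuous in $t$.

A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. It satisfies $\omega(Mt)\le\max\{1,M\}\,\omega(t)$.

**Definition 2.6.** Let $\Sigma$ assign a subset of a Euclidean space to each point of a pseudometric space $(\mathcal T,d)$. A *randomized selection* of $\Sigma$ is a family of random vectors $x(T)$, defined on one probability space, such that $x(T)\in\Sigma(T)$ for every outcome. Let $\gamma\in(0,1)$.

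(i) The selection is *$\omega$-stable with risk $\gamma$* if there is $C>0$ with the following property. For every $T$ and $\eta>0$, there is an event of probability at least $1-\gamma$ on which

$$\|x(T')-x(T)\|\le C\omega(\eta)\quad\text{for all }T'\text{ with }d(T,T')\le\eta.$$

(ii) It is *weakly $\omega$-stable with risk $\gamma$* if there is $C>0$ such that, for all $T,T'$,

$$\mathbb P\big(\|x(T')-x(T)\|\le C\omega(d(T,T'))\big)\ge1-\gamma.$$

Property (i) implies (ii), and it allows the perturbation to depend on the random outcome.

**Lemma 2.7.** *Let $\omega$ be a modulus, $c>0$, $0<q\le1/2$ and $t_j:=\omega^{-1}(cq^j)$. Then $t_j/q^j$ is nonincreasing, and* (D) *holds if and only if $\sum_{j\ge1}(t_j/q^j)^2<\infty$.*

**Proof.** The function $\omega^{-1}$ is convex and vanishes at zero, so $t_{j+1}\le qt_j$. Therefore

$$\frac38\,\frac{t_j^2}{(cq^j)^2}\le\int_{t_{j+1}}^{t_j}\frac{t\,dt}{\omega(t)^2}\le\frac12\,\frac{t_j^2}{(cq^{j+1})^2}.$$

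Summing over $j$ proves the claim. □

## 3. Sufficient condition

We perturb the function to be minimized by a random lacunary series. Let $\alpha_1\ge\alpha_2\ge\dots>0$ satisfy $\|\alpha\|^2:=\sum_k\alpha_k^2<\infty$, and put $A_k:=2^{-k}\alpha_k$. Let the vectors $(a_k,b_k)$, $k\ge1$, be independent and uniform in the unit disk. Define

$$w_k(t):=A_k\big(a_k\cos 2^kt+b_k\sin2^kt\big),\qquad W_N:=\sum_{k=1}^Nw_k\quad(0\le N\le\infty).$$

The series converges uniformly, and

$$|w_k|\le A_k,\qquad|w_k'|\le\alpha_k,\qquad|w_k''|\le2^k\alpha_k,\qquad A_{k+1}\le A_k/2.$$

Ties between minimizers or nearest points are broken lexicographically, which makes the choices below measurable.

The first lemma is a multiscale version of the isolation argument of Mulmuley et al. [16].

**Lemma 3.1.** *Let $\psi$ be continuous on $[0,1]$, let $\eta>0$, and let $k\ge1$ be an integer with $k\le N\le\infty$. Then*

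$$\mathbb P\big(\operatorname{diam}Z_\eta(\psi+W_N)>2^{-k}\big)\le200\,\eta/A_k.$$

*In particular, $\psi+W_\infty$ almost surely has a unique minimizer.*

**Proof.** First let $\chi,u$ be continuous on $[0,1]$, with $|u|\le1$. Call $s\in\mathbb R$ *bad* if there are $t,t'\in Z_\eta(\chi+su)$ with $u(t)-u(t')\ge1/2$. We claim that the bad set has measure at most $64\eta$.

The function $G(s):=\min(\chi+su)$ is concave and 1-Lipschitz. Put $\delta:=8\eta$ and

$$\Delta(s):=2G(s)-G(s+\delta)-G(s-\delta)\ge0.$$

Since $G(s)-G(s-\delta)$ is nonincreasing with values in $[-\delta,\delta]$, we have $\int_{\mathbb R}\Delta\le2\delta^2=128\eta^2$. If $s$ is bad, then

$$G(s+\delta)\le G(s)+\eta+\delta u(t'),\qquad G(s-\delta)\le G(s)+\eta-\delta u(t).$$

Hence $\Delta(s)\ge\delta/2-2\eta=2\eta$, and the claim follows.

Now suppose that $t,t'\in Z_\eta(\psi+W_N)$ and $|t-t'|>2^{-k}$. Choose $j\in\{1,\dots,k\}$ with $1<2^j|t-t'|\le2$. The points of the unit circle with angles $2^jt$ and $2^jt'$ are more than $2\sin(1/2)$ apart. So their cosines or their sines differ by at least $1/2$.

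In the first case $A_ja_j$ is bad for $u=\cos(2^j\cdot)$, with all remaining terms included in $\chi$. By the claim and Fubini's theorem, this has probability at most $128\eta/(\pi A_j)$. The second case is symmetric. The total probability is thus at most

$$\sum_{j=1}^k\frac{256\,\eta}{\pi A_j}\le\frac{512\,\eta}{\pi A_k}\le\frac{200\,\eta}{A_k}.$$

Uniqueness follows by letting $\eta\to0$ for each $k$. □

Square summability is the classical condition for the differentiated lacunary series to converge almost everywhere [21, Chapter V]. It does not make $W_\infty$ Lipschitz, and a minimizer depends on the series, so it could be an exceptional point. The next lemma controls the slope at the minimizer, uniformly in $\psi$.

**Lemma 3.2.** *There is an absolute constant $C_0$ with the following property. Let $\psi$ be continuous on $[0,1]$, let $t_\infty$ minimize $\psi+W_\infty$, and put*

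$$R:=\sup_{t\in[0,1]\setminus\{t_\infty\}}\frac{|W_\infty(t)-W_\infty(t_\infty)|}{|t-t_\infty|}.$$

*Then $\mathbb ER^2\le C_0\|\alpha\|^2$.*

**Proof.** Let $t_N$ be the smallest minimizer of $\psi+W_N$. Uniform convergence and Lemma 3.1 give $t_N\to t_\infty$ almost surely. Let $\mathcal F_N$ be the $\sigma$-algebra generated by the first $N$ coefficient pairs. We first show that

$$\mathbb E\big[w_k'(t_N)\mid\mathcal F_{k-1}\big]=0\qquad(1\le k\le N<\infty). \tag{2}$$

Write $w_k(t)=A_k\rho\cos(2^kt-\theta)$. Condition on $\rho$ and on all other coefficient pairs, so that $\theta$ is uniform on $[0,2\pi)$. The value $G(\theta):=\min(\psi+W_N)$ is Lipschitz and periodic. Freezing $t$ at a minimizer gives a smooth function of the phase that touches $G$ from above. Hence $G'(\theta)=-2^{-k}w_k'(t_N)$ wherever $G$ is differentiable. Integration over a period proves (2).

Define

$$D_{k,0}:=w_k'(t_k),\qquad D_{k,s}:=w_k'(t_{k+s})-w_k'(t_{k+s-1})\quad(s\ge1).$$

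Then $w_k'(t_\infty)=\sum_{s\ge0}D_{k,s}$ almost surely. For $s\ge1$, both $t_{k+s}$ and $t_{k+s-1}$ belong to $Z_{2A_{k+s}}(\psi+W_{k+s})$. Lemma 3.1, applied with the index $j:=k+\lfloor s/2\rfloor$, gives

$$\mathbb P\big(|t_{k+s}-t_{k+s-1}|>2^{-j}\big)\le400\,A_{k+s}/A_j\le400\cdot2^{-s/2}.$$

Outside this event $|D_{k,s}|\le2^{k-j}\alpha_k$, and on it $|D_{k,s}|\le2\alpha_k$. Consequently,

$$\mathbb ED_{k,s}^2\le\big(2^{1-s}+1600\cdot2^{-s/2}\big)\alpha_k^2\le41^2\,2^{-s/2}\alpha_k^2. \tag{3}$$

This bound also holds for $s=0$.

The variable $D_{k,s}$ is $\mathcal F_{k+s}$-measurable, and by (2) it has conditional mean zero given $\mathcal F_{k-1}$. For fixed $s$, these variables are therefore martingale differences as $k$ runs through one residue class modulo $s+1$. Doob's inequality on each class and (3) yield

$$\Big\|\sup_N\Big|\sum_{k\le N}D_{k,s}\Big|\Big\|_{L^2}\le82(s+1)2^{-s/4}\|\alpha\|.$$

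Summing over $s$ shows that $R^*:=\sup_{N<\infty}|W_N'(t_\infty)|$ has $L^2$ norm at most an absolute constant times $\|\alpha\|$.

Finally, let $\delta:=|t-t_\infty|>0$ and choose $N\ge0$ with $2^{-N-1}<\delta\le2^{-N}$. Applying Taylor's formula to $W_N$, we get

$$|W_\infty(t)-W_\infty(t_\infty)|\le R^*\delta+\frac{\delta^2}2\sum_{k\le N}2^k\alpha_k+2\sum_{k>N}A_k\le(R^*+5\alpha_1)\,\delta.$$

Thus $R\le R^*+5\alpha_1$, which completes the proof. □

We can now prove the variational principle.

**Theorem 3.3.** *Let $\ell\ge1$ and $\varepsilon,\gamma\in(0,1)$, and let the modulus $\omega$ satisfy* (D). *Then the map $\varphi\mapsto E_\varepsilon(\varphi)$ on $(C(Q),\|\cdot\|_\infty)$ has a randomized selection that is $\omega$-stable with risk $\gamma$. One can take*

$$C=c_\omega\,\ell^2\,\varepsilon^{-1}\gamma^{-3/2},$$

*where $c_\omega$ depends only on $\omega$.*

**Proof.** By Lemma 2.7, the sequence $2^k\omega^{-1}(2^{-k})$ is nonincreasing, and the sum $\Theta^2$ of its squares is finite. Put

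$$\sigma:=\frac{\varepsilon}{\Theta}\sqrt{\frac{\gamma}{8C_0\ell}},\qquad\alpha_k:=\sigma2^k\omega^{-1}(2^{-k}).$$

Let $W^1,\dots,W^\ell$ be independent copies of $W_\infty$, and set $W(x):=\sum_iW^i(x_i)$. Let $X(\varphi)$ minimize $\varphi+W$ over $Q$. Define $x(\varphi)$ as the point of $E_\varepsilon(\varphi)$ nearest to $X(\varphi)$. This set is compact and nonempty, so we obtain a randomized selection.

Fix $\varphi$ and $\eta>0$, and write $X:=X(\varphi)$. For each $i$, the function

$$\psi_i(t):=\min\Big\{\varphi(x)+\sum_{j\ne i}W^j(x_j):x\in Q,\ x_i=t\Big\}$$

is continuous and independent of $W^i$. The coordinate $X_i$ minimizes $\psi_i+W^i$, and the $i$-th projection of $Z_{2\eta}(\varphi+W)$ is $Z_{2\eta}(\psi_i+W^i)$. We may thus apply both lemmas conditionally on the other series.

Let $R_i$ be the variable of Lemma 3.2 for the $i$-th coordinate, and put $R^2:=\sum_iR_i^2$. For all $y\in Q$,

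$$\varphi(X)-\varphi(y)\le W(y)-W(X)\le R\,\|y-X\|.$$

Moreover, $\mathbb ER^2\le C_0\ell\sigma^2\Theta^2=\varepsilon^2\gamma/8$. By Markov's inequality, with probability at least $1-\gamma/2$,

$$X\in E_{\varepsilon/2}(\varphi). \tag{4}$$

Put $M:=800\ell/(\sigma\gamma)$. Let $k$ be the largest positive integer with $\omega^{-1}(2^{-k})\ge M\eta$, or zero if there is none. In both cases $2^{-k}<2\omega(M\eta)$. If $k\ge1$, Lemma 3.1 shows that the probability that some projection has diameter above $2^{-k}$ is at most $400\ell\eta/A_k\le\gamma/2$. If $k=0$, this probability is zero. So, with probability at least $1-\gamma/2$,

$$\operatorname{diam}Z_{2\eta}(\varphi+W)\le\rho:=2\sqrt\ell\,\omega(M\eta). \tag{5}$$

Assume (4) and (5), and take any $\varphi'\in C(Q)$ with $\|\varphi'-\varphi\|_\infty\le\eta$. Then $x(\varphi)=X$. Also $X(\varphi')\in Z_{2\eta}(\varphi+W)$, so $\|X(\varphi')-X\|\le\rho$.

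Let $y$ minimize $\varphi'+\varepsilon\|\cdot-X\|$. By (1), $y\in E_\varepsilon(\varphi')$, and by (4),

$$\varepsilon\|y-X\|\le\varphi'(X)-\varphi'(y)\le2\eta+\tfrac\varepsilon2\|y-X\|.$$

Hence $\|y-X\|\le4\eta/\varepsilon$, so $\|x(\varphi')-X(\varphi')\|\le\rho+4\eta/\varepsilon$. We conclude that

$$\|x(\varphi')-x(\varphi)\|\le4\sqrt\ell\,(1+M)\,\omega(\eta)+4\eta/\varepsilon.$$

For $\eta\le1$, use $\eta\le\omega(\eta)/\omega(1)$. For $\eta>1$, use $\operatorname{diam}Q=\sqrt\ell$ instead. Both cases give the stated constant. □

**Remark 3.4.** A random linear perturbation, used in place of $W$, cannot give these rates. For a strongly convex quadratic with an interior minimizer, an error of size $\eta$ can move the minimizer by order $\sqrt\eta$, whatever the linear term is.

**Theorem 3.5.** *Let $\varepsilon,\gamma\in(0,1)$, and let the modulus $\omega$ satisfy* (D). *Then the $\varepsilon$-SKKT points of the problems in $\mathcal P$ have a randomized selection that is $\omega$-stable with risk $\gamma$. For fixed $\omega$, its constant is bounded by a polynomial in $\ell,m,n,p,1/\varepsilon$ and $1/\gamma$.*

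**Proof.** Put $\Lambda:=(m+1)\sqrt\ell/\varepsilon$ and

$$V:=\sum_i(f_i-\tau_i)_++\sum_j(g_j)_++\sum_k|h_k|,\qquad\varphi_P:=\sum_if_i+\Lambda V.$$

On $Q$ we have

$$\|\varphi_P-\varphi_{P'}\|_\infty\le\big(m+\Lambda(2m+n+p)\big)\,d(P,P').$$

By Theorem 3.3, it suffices to show that every $x\in E_\varepsilon(\varphi_P)$ is an $\varepsilon$-SKKT point.

Choose $z\in S$ with $f(z)\leqq\tau$. Then $V(z)=0$, and

$$\Lambda V(x)\le\sum_i\big(f_i(z)-f_i(x)\big)+\varepsilon\|z-x\|\le(m+1)\sqrt\ell.$$

Thus $V(x)\le\varepsilon$, which gives Definition 2.2(i).

Next, $x$ minimizes $\varphi_P+\varepsilon\|\cdot-x\|$ over $Q$. Regard $f_i+\Lambda(f_i-\tau_i)_+$ as a single composite function. By Proposition 2.1(2), each of its subgradients at $x$ lies in $\lambda_i\partial f_i(x)$ for some $\lambda_i\in[1,1+\Lambda]$. In the same way, each subgradient of $\Lambda(g_j)_+$ lies in $\mu_j\partial g_j(x)$ for some $\mu_j\in[0,\Lambda]$, with $\mu_j=0$ if $g_j(x)<0$. Each subgradient of $\Lambda|h_k|$ lies in $\nu_k[\partial h_k(x)\cup\partial(-h_k)(x)]$ for some $\nu_k\in[0,\Lambda]$. Proposition 2.1(1) now gives Definition 2.2(ii). □

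In the space of objective values, the principle produces exact solutions. Let $\mathcal Y$ be the family of nonempty compact subsets of $[0,1]^m$, with the Hausdorff distance $d_H$.

**Theorem 3.6.** *Let $\gamma\in(0,1)$, and let the modulus $\omega$ satisfy* (D). *Then the properly efficient points of the sets $Y\in\mathcal Y$ have a randomized selection $y(Y)$ that is $\omega$-stable with risk $\gamma$. If $Y=f(S)$ for a problem* (MOP)*, then every $x\in S$ with $f(x)=y(Y)$ satisfies*

$$0\in\sum_{i=1}^m\lambda_i\partial f_i(x)+N(x;S)\quad\text{for some }\lambda\in[\tfrac12,\tfrac32]^m.$$

**Proof.** On $[0,1]^m$, define

$$\varphi_Y(y):=\sum_iy_i+(\sqrt m+1)\operatorname{dist}(y,Y).$$

Then $\|\varphi_Y-\varphi_{Y'}\|_\infty\le(\sqrt m+1)\,d_H(Y,Y')$. Theorem 3.3 gives an $\omega$-stable selection $y=y(Y)\in E_{1/2}(\varphi_Y)$.

Comparing $y$ with a nearest point of $Y$ gives $(\sqrt m+1)\operatorname{dist}(y,Y)\le(\sqrt m+\frac12)\operatorname{dist}(y,Y)$. Hence $y\in Y$. For every $z\in Y$, it follows that

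$$\sum_i(y_i-z_i)\le\tfrac12\|y-z\|\le\tfrac12\sum_i|y_i-z_i|. \tag{6}$$

Therefore $\sum_i(y_i-z_i)_+\le3\sum_i(z_i-y_i)_+$, and $y$ is properly efficient with $M=3m$.

If $Y=f(S)$ and $f(x)=y$, then (6) shows that $x$ minimizes $\sum_i(f_i+\frac12|f_i-y_i|)$ over $S$. The last assertion follows from Proposition 2.1. □

## 4. Necessary condition

Throughout this section $\ell\ge2$, and $\partial_1,\partial_2$ denote the first two partial derivatives. Let $\mathcal G$ be the set of $C^1$ functions $\varphi$ on $\mathbb R^\ell$ with $|\varphi(x)-\|x\|^2|\le1$ for all $x$, equipped with the uniform distance. If $x\in E_1(\varphi)$, comparison with the origin gives $\|x\|^2\le2+\|x\|$. Hence

$$\|x\|\le2\quad\text{and}\quad\|\nabla\varphi(x)\|\le1\qquad\text{for all }x\in E_1(\varphi). \tag{7}$$

We shall add finer and finer ripples to $\|x\|^2$ and follow the quantity $\partial_1\varphi+(\partial_2\varphi)^2$. Each ripple increases it, up to a small error, by the square of the ripple's slope in the second variable. A selection that is too stable cannot keep to the places where that slope vanishes, so it eventually violates (7).

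The successive ripples are modelled on Nash's construction [17]. Transporting their phases along a smoothed flow is a device from convex integration for the Euler equations; see [7]. Forcing growth by steps without a first-order effect is familiar from balancing games [20].

**Lemma 4.1.** *Let $K,r,\beta>0$ and $u,v\in\mathbb R$. Let $b:\mathbb R^2\to[-12,12]$ be continuous and $K$-Lipschitz in $x_2$. There are $\zeta\in C^1(\mathbb R^2)$ and $\Gamma:\mathbb R^2\to\mathbb R$ such that:*

(a) *$|\zeta|\le\beta r$, and $\partial_2\zeta$ is $(25\beta/r)$-Lipschitz in $x_2$;*

(b) *$|\partial_1\zeta+b\,\partial_2\zeta|\le5Kr\beta$;*

(c) *$|\partial_2\zeta(x)|\ge e^{-1}\beta\,\sin^2\!\big(\pi(Kx_1-u)\big)\,\big|\sin\big(\Gamma(x)/r-\pi v\big)\big|$;*

(d) *$\Gamma$ does not depend on $v$, and it is $36$-Lipschitz on each strip $\{x:i\le Kx_1-u<i+1\}$, $i\in\mathbb Z$.*

**Proof.** Put $\tilde b(x):=r^{-1}\int_0^rb(x_1,x_2+t)\,dt$. Then $|\tilde b|\le12$ and $|\tilde b-b|\le Kr/2$. The derivative $\partial_2\tilde b$ is continuous, bounded by $K$, and $(2K/r)$-Lipschitz in $x_2$.

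Let $x$ lie in the $i$-th strip, whose left edge is at $s_i:=(i+u)/K$. Let $y_x$ solve

$$y'(s)=\tilde b(s,y(s)),\qquad y(x_1)=x_2,$$

and set $\Gamma(x):=y_x(s_i)$. By differentiable dependence on initial data, $\Gamma$ is $C^1$ in the strip up to its boundary. There

$$\partial_1\Gamma+\tilde b\,\partial_2\Gamma=0,\qquad\partial_2\Gamma(x)=\exp\Big(-\int_{s_i}^{x_1}\partial_2\tilde b(s,y_x(s))\,ds\Big).$$

The strip has width $1/K$, so $e^{-1}\le\partial_2\Gamma\le e$ and $\|\nabla\Gamma\|\le13e\le36$. This proves (d). By Gronwall's inequality, $y_x(s)$ is $e$-Lipschitz in $x_2$ for $s_i\le s\le x_1$. Hence $\partial_2\Gamma$ is $(2e^2/r)$-Lipschitz in $x_2$.

Put $\chi(x_1):=\sin^2(\pi(Kx_1-u))$ and

$$\zeta:=\beta r\,\chi\cos(\Gamma/r-\pi v).$$

Both $\chi$ and $\chi'$ vanish on the edges of the strips, so $\zeta\in C^1(\mathbb R^2)$. We have

$$\partial_2\zeta=-\beta\chi\sin(\Gamma/r-\pi v)\,\partial_2\Gamma.$$

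This gives (c). It also gives (a), since $3e^2<25$. Finally, $\partial_1\zeta+\tilde b\,\partial_2\zeta=\beta r\chi'\cos(\Gamma/r-\pi v)$, and therefore

$$|\partial_1\zeta+b\,\partial_2\zeta|\le(\pi+e/2)Kr\beta\le5Kr\beta.\qquad\square$$

**Theorem 4.2.** *Let $\ell\ge2$, let $\gamma\in(0,1)$, and let $\omega$ be a modulus. If the map $\varphi\mapsto E_1(\varphi)$ on $\mathcal G$ has a randomized selection that is weakly $\omega$-stable with risk $\gamma$, then* (D) *holds.*

**Proof.** Let $x(\cdot)$ be the selection and $C$ its constant. Fix an integer $M\ge8/(1-\gamma)$, and put

$$\kappa:=\frac{1-\gamma}{2e^2M^6},\qquad q:=\frac\kappa{1000},\qquad r_j:=q^j,\qquad\beta_j:=\frac{\omega^{-1}(cr_j)}{4r_j}\quad(j\ge1).$$

Here $c>0$ is so small that $Cc\le1/(100M)$ and $\beta_1\le1$. By Lemma 2.7, $\beta_j$ is nonincreasing, and it suffices to prove that $\sum_j\beta_j^2<\infty$. Define

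$$K_j:=4+50\sum_{i<j}\beta_i/r_i.$$

Then

$$\sum_{i\ge j}\beta_ir_i\le2\beta_jr_j\le1,\qquad K_jr_j\le104\,q\le1. \tag{8}$$

*Step 1: the test functions.* Fix $N$. Let $u_1,v_1,\dots,u_N,v_N$ be independent and uniform on $\{0,1/M,\dots,(M-1)/M\}$, and independent of the randomness of the selection.

Start from $\varphi_0(x):=\|x\|^2$. Given $\varphi_{j-1}$, let $b_j$ be the function $2\partial_2\varphi_{j-1}$ truncated to $[-12,12]$. Apply Lemma 4.1 to $b_j,K_j,r_j,\beta_j,u_j,v_j$ to obtain $\zeta_j$ and $\Gamma_j$, and set

$$\varphi_j(x):=\varphi_{j-1}(x)+\zeta_j(x_1,x_2).$$

The lemma applies because, by (a) and induction, $2\partial_2\varphi_{j-1}$ depends only on $(x_1,x_2)$ and is $K_j$-Lipschitz in $x_2$. By (8), $\varphi_N\in\mathcal G$. Only finitely many functions can arise, so $x:=x(\varphi_N)$ is a random vector.

*Step 2: an upper bound for every outcome.* Fix $j\le N$. Move $x$ by $r_j$ along the second axis, in a direction in which the derivative of $\varphi_{j-1}$ is nonpositive, and call the new point $z$. Taylor's formula gives

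$$\varphi_{j-1}(z)\le\varphi_{j-1}(x)-r_j|\partial_2\varphi_{j-1}(x)|+K_jr_j^2/4.$$

On the other hand, $x\in E_1(\varphi_N)$ and $\|\varphi_N-\varphi_{j-1}\|_\infty\le2r_j$, so $\varphi_{j-1}(z)\ge\varphi_{j-1}(x)-5r_j$. Hence $|\partial_2\varphi_{j-1}(x)|\le6$. The truncation is thus inactive at $x$, that is, $b_j(x)=2\partial_2\varphi_{j-1}(x)$.

Put $H_j:=\partial_1\varphi_j(x)+(\partial_2\varphi_j(x))^2$. By Lemma 4.1(b),

$$H_j-H_{j-1}=\partial_1\zeta_j(x)+b_j(x)\,\partial_2\zeta_j(x)+(\partial_2\zeta_j(x))^2\ge(\partial_2\zeta_j(x))^2-5K_jr_j\beta_j.$$

By (7), $H_N\le2$ and $H_0\ge-4$. The Cauchy-Schwarz inequality gives

$$\sum_{j\le N}K_jr_j\beta_j=4\sum_{j\le N}r_j\beta_j+50\sum_{i<j\le N}q^{j-i}\beta_i\beta_j\le8q+100\,q\sum_{j\le N}\beta_j^2.$$

Summing the increments of $H_j$, we obtain

$$\sum_{j\le N}(\partial_2\zeta_j(x))^2\le7+\frac\kappa2\sum_{j\le N}\beta_j^2. \tag{9}$$

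*Step 3: a lower bound in expectation.* Fix $j\le N$. Replace $(u_j,v_j)$ by an independent copy, keep the other parameters, and repeat the construction. Call the resulting function $\tilde\varphi_N$, and put $\tilde x:=x(\tilde\varphi_N)$.

The two constructions share $\varphi_{j-1}$, so (8) gives $\|\tilde\varphi_N-\varphi_N\|_\infty\le4\beta_jr_j$. By weak stability, with probability at least $1-\gamma$,

$$\|x-\tilde x\|\le C\omega(4\beta_jr_j)=Ccr_j\le\frac{r_j}{100M}. \tag{10}$$

The pair $(\tilde x,\varphi_{j-1})$ is independent of $(u_j,v_j)$, and $\Gamma_j$ is determined by $\varphi_{j-1}$ and $u_j$. For any real $t$, at most two of the $M$ values of $u_j$ satisfy $\operatorname{dist}(t-u_j,\mathbb Z)<1/M$, and the same holds for $v_j$. Thus, with probability at least $1-4/M$,

$$\operatorname{dist}(K_j\tilde x_1-u_j,\mathbb Z)\ge\frac1M,\qquad\operatorname{dist}\Big(\frac{\Gamma_j(\tilde x)}{\pi r_j}-v_j,\mathbb Z\Big)\ge\frac1M. \tag{11}$$

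So (10) and (11) hold together with probability at least $(1-\gamma)/2$. In that case $K_j|x_1-\tilde x_1|\le1/(100M)$, and $x$ and $\tilde x$ lie in the same strip. By Lemma 4.1(d), both distances in (11) remain at least $1/(2M)$ when $\tilde x$ is replaced by $x$.

Since $|\sin\pi t|\ge2\operatorname{dist}(t,\mathbb Z)$, Lemma 4.1(c) then gives $|\partial_2\zeta_j(x)|\ge\beta_j/(eM^3)$. Consequently,

$$\mathbb E\,(\partial_2\zeta_j(x))^2\ge\kappa\beta_j^2.$$

Taking expectations in (9) yields $\sum_{j\le N}\beta_j^2\le14/\kappa$. As $N$ is arbitrary, (D) holds. □

We now combine the two directions.

**Theorem 4.3.** *Let $\ell\ge2$, $m\ge1$, $n,p\ge0$ and $\varepsilon,\gamma\in(0,1)$. For a modulus $\omega$, the following are equivalent:*

(i) *condition* (D) *holds;*

(ii) *the $\varepsilon$-SKKT points of the problems in $\mathcal P$ have an $\omega$-stable randomized selection with risk $\gamma$;*

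(iii) *they have a weakly $\omega$-stable randomized selection with risk $\gamma$.*

**Proof.** Theorem 3.5 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Assume (iii). For $\varphi\in\mathcal G$, define

$$F_\varphi(z):=\min_{y\in\mathbb R^\ell}\{\varphi(y)+\|z-y\|\}.$$

This function is 1-Lipschitz, and $\|F_\varphi-F_{\varphi'}\|_\infty\le\|\varphi-\varphi'\|_\infty$. Let $P_\varphi$ be the problem with

$$f_1(x):=\tfrac14F_\varphi(4x-2\cdot\mathbf 1),$$

with all other functions zero, and with $\tau:=\ell\cdot\mathbf 1$. Since $f_1\le(1+2\sqrt\ell)/4\le\ell$ on $Q$, we have $P_\varphi\in\mathcal P$.

Let $x$ be an $\varepsilon$-SKKT point of $P_\varphi$, and put $z:=4x-2\cdot\mathbf 1$. We claim that $z\in E_1(\varphi)$.

Suppose not. Then every $z'$ near $z$ also lies outside $E_1(\varphi)$. By (1), a minimizer $y'$ in the definition of $F_\varphi(z')$ belongs to $E_1(\varphi)$, so $y'\ne z'$. The function $\varphi(y')+\|\cdot-y'\|$ is smooth at $z'$ and touches $F_\varphi$ from above there. Hence the only possible Fréchet subgradient of $F_\varphi$ at $z'$ is $(z'-y')/\|z'-y'\|$. Since $E_1(\varphi)$ is compact, every $\xi\in\partial f_1(x)=\partial F_\varphi(z)$ has the form

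$$\xi=\frac{z-y}{\|z-y\|}\quad\text{with }y\in E_1(\varphi).$$

By (7), $(y+2\cdot\mathbf 1)/4\in Q$. So $\langle v,\xi\rangle\ge0$ for every $v\in N(x;Q)$. For $\lambda_1\ge1$, it follows that

$$\|\lambda_1\xi+v\|\ge\langle\lambda_1\xi+v,\xi\rangle\ge1>\varepsilon.$$

This contradicts Definition 2.2(ii) and proves the claim.

Therefore $\varphi\mapsto4x(P_\varphi)-2\cdot\mathbf 1$ is a weakly $\omega$-stable selection of $E_1$ on $\mathcal G$, with risk $\gamma$. Theorem 4.2 gives (i). □

**Theorem 4.4.** *Let $m\ge3$ and $\gamma\in(0,1)$. For a modulus $\omega$, the following are equivalent:*

(i) *condition* (D) *holds;*

(ii) *the properly efficient points of the sets in $\mathcal Y$ have an $\omega$-stable randomized selection with risk $\gamma$;*

(iii) *the weakly efficient points of the sets in $\mathcal Y$ have a weakly $\omega$-stable randomized selection with risk $\gamma$.*

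**Proof.** By Theorem 3.6, only (iii)⇒(i) remains. Take $\ell=2$, and let $B$ be the closed disk of radius $2$ centred at the origin. Let $a_1,a_2,a_3$ be unit vectors with sum zero, and put $a_i:=a_3$ for $i>3$. For $\varphi\in\mathcal G$, define

$$f_i(x):=\frac{\varphi(x)+\langle a_i,x\rangle+3}{10},\qquad Y_\varphi:=f(B).$$

Then $Y_\varphi\in\mathcal Y$ and $d_H(Y_\varphi,Y_{\varphi'})\le\sqrt m\,\|\varphi-\varphi'\|_\infty/10$. The linear map $L(y):=\frac{20}3\sum_{i=1}^3y_ia_i$ does not depend on $\varphi$ and satisfies $L(f(x))=x$.

Let $x\in B\setminus E_1(\varphi)$, and let $z$ minimize $\varphi+\|\cdot-x\|$. By (1) and (7), $z\in B$. Moreover, $\varphi(z)+\|z-x\|<\varphi(x)$, so $f(z)<f(x)$.

Hence $L$ maps every weakly efficient point of $Y_\varphi$ into $E_1(\varphi)$. Composing the selection in (iii) with $L$ gives a weakly $\omega$-stable selection of $E_1$ on $\mathcal G$. Theorem 4.2 completes the proof. □

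**Corollary 4.5.** *Let $a\ge0$, and let $\omega$ be a modulus equal to $t\log^a(1/t)$ near zero. Under the assumptions of Theorem 4.3 or of Theorem 4.4, the selections described there exist if and only if $a>1/2$. In particular, Lipschitz stability is impossible for every risk $\gamma\in(0,1)$.*

**Proof.** Near zero the integrand in (D) is $t^{-1}\log^{-2a}(1/t)$. □

**Remark 4.6.** Condition (D) is sufficient in all dimensions. We have not determined the exact threshold for $\varepsilon$-SKKT points in one variable, or for efficient values with two objectives. The necessity in Theorem 4.3 uses the limiting subdifferential, and we do not claim it for the Clarke subdifferential. In Theorem 4.4, the obstruction already occurs for $C^1$ objectives on a disk.
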